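# The Precision Cost of Out-of-Domain Generalization in Planar Dynamical Systems Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of a dynamical system should remain valid in regimes that were never observed. Göring et al. (2024) showed that a function library achieves this from one trajectory, provided its Gram matrix along that trajectory is nonsingular. We ask how many digits of accuracy this takes. The answer depends on the attractor that the trajectory will eventually reach, even if only a short segment far from it is observed. For a planar polynomial system and the library of all monomials of degree at most $d$, write $e^{-S_d}$ for the least eigenvalue of the Gram matrix. Counting dimensions gives $S_d\ge cd^2$. We prove $S_d\le Cd^2\log^2 d$ in the basin of every focus and $S_d\le Cd^3$ on the approach to every limit cycle, and we construct a limit cycle for which the cubic order is attained. For nodes no general bound exists. The nearly quadratic bound also holds for every non-algebraic trajectory of almost every planar polynomial system, and for the van der Pol limit cycle. The same bounds count the intersections of complex trajectories with algebraic curves. The coefficients of the system need not be algebraic numbers.

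## 1 Introduction

Dynamical systems reconstruction (DSR) seeks the equations behind measured time series. Many systems have several attractors, while measurements often come from the basin of just one. Predicting the other basins is the problem of out-of-domain generalization (OODG), formalized by Göring et al. (2024). Here we determine how accurately a library-based model of a planar system must fit its data for OODG to be guaranteed.

**Current state of library-based DSR.** Methods such as SINDy (Brunton et al., 2016) expand the vector field in a fixed library. Göring et al. (2024, Theorem 4.1) prove that one trajectory identifies the system on all basins if the library contains the true field and satisfies no linear relation along the trajectory. They test this by computing the kernel of a Gram matrix, with the van der Pol cycle as an example that passes. Shumaylov et al. (2025) extend identifiability to analytic classes. They also prove stability in finite-dimensional classes, with constants that depend on the class.

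**An unresolved challenge: nearly algebraic trajectories.** A non-algebraic trajectory passes the Gram test for polynomial libraries of every degree. Yet Göring et al. caution against large libraries, and severe ill-conditioning is seen in practice (Feng et al., 2026). The reason is that an algebraic curve can follow a trajectory very closely without containing it. Rank criteria do not measure this effect, as Boullé et al. (2026) also note.

**Current approaches toward quantitative bounds.** Sharp results are known for special curves. Coman and Poletsky (2003, 2010) obtain the order $d^2\log d$ for $(t,e^t)$ and, for Diophantine $\alpha$, for $(e^t,e^{\alpha t})$. They also treat graphs of entire functions (Coman and Poletsky, 2007). Their methods use growth on the whole complex plane, to which solutions of nonlinear equations rarely extend. Multiplicity estimates (Nesterenko, 1996) apply to nonlinear equations, but bound only the order of contact at a point. Comte and Yomdin (2018) and Binyamini (2019) combine such estimates with arithmetic heights. In particular, Binyamini bounds polynomially the intersections of a compact piece of a planar complex trajectory with curves of degree $d$. That approach requires algebraic coefficients and does not reach the exponent 2 suggested by counting dimensions.

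Our question is therefore: how fast does the precision needed for OODG grow with the library, and which feature of the training basin controls it?

## 2 Dynamical Systems Background

### 2.1 Planar Systems and Polynomial Libraries

Let $f=(a,b)$ be a real polynomial vector field of degree $m\ge1$ on the plane. We observe a nonconstant solution $\boldsymbol x(t)$ of $\dot{\boldsymbol x}=f(\boldsymbol x)$ for $0\le t\le T$, where $T>0$ is arbitrary. The trajectory is *algebraic* if a nonzero polynomial vanishes on it.

Let $\mathcal P_d$ be the polynomials in $(x,y)$ of degree at most $d$, where $d\ge2$. Write $\|P\|$ for the Euclidean norm of the coefficients. Positive constants $c,C$ may depend on $f$, on the observed segment and on any fixed sets, but never on $d$ or $P$.

We use the classical Bernstein–Walsh and Markov inequalities in the following form. On a bounded nonempty open subset $U$ of $\mathbb R^2$ or $\mathbb C^2$, each of the $L^2$, supremum and $C^1$ norms satisfies
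$$C^{-d}\|P\|\le\|P\|_U\le C^d\|P\|,\qquad P\in\mathcal P_d.\tag{1}$$

### 2.2 Complex Aspects and Equilibria

Continuing a trajectory to complex times produces its *leaf* $\mathcal L$, a connected Riemann surface immersed in $\mathbb C^2$. In a flow box, a leaf is a union of parallel discs called *plaques*.

A *focus* is an equilibrium whose eigenvalues are neither real nor purely imaginary. A *node* has real nonzero eigenvalues of equal sign.

**Definition 2.1.** A number $\alpha\in\mathbb C\setminus(-\infty,0]$ is *admissible* if, for some $A$, we have $|q\alpha-p|\ge e^{-Aq}$ for all integers $p$ and $q\ge1$. An equilibrium is admissible if the ratio of its eigenvalues is.

All non-real numbers and almost all positive numbers are admissible. In particular, every focus is admissible. By Poincaré's theorem, a field is holomorphically conjugate to its linear part near an admissible equilibrium (Ilyashenko and Yakovenko, 2008). The two axes of the linearizing coordinates are its *separatrices*.

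## 3 A Framework for Precision in OODG

### 3.1 Precision Cost

Let $\psi$ be the vector of monomials of degree at most $d$. Its Gram matrix under the occupation measure of the observed segment is
$$\Psi_d=\frac1T\int_0^T\psi(\boldsymbol x(t))\,\psi(\boldsymbol x(t))^\top dt .$$

**Definition 3.1.** The *precision cost* of the segment is $S_d=-\log\lambda_{\min}(\Psi_d)\in[0,\infty]$.

The test of Göring et al. asks whether $S_d$ is finite. Its size has the following meaning, in terms of the training loss
$$\ell(\hat f)=\frac1T\int_0^T|\dot{\boldsymbol x}-\hat f(\boldsymbol x)|^2dt .$$

**Proposition 3.2.** *Let $d\ge m$ and $S_d<\infty$. Let $U\subset\mathbb R^2$ be bounded, open and nonempty, for instance part of an unobserved basin. Every model $\hat f\in\mathcal P_d^2$ satisfies*
$$\|\hat f-f\|_{C^1(U)}^2\le C^d e^{S_d}\,\ell(\hat f).$$
*Some $\hat f\in\mathcal P_d^2$ has $\|\hat f-f\|_{L^2(U)}=1$ and $\ell(\hat f)\le C^de^{-S_d}$.*

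*Proof.* See Appx. A. ∎

Thus, up to $O(d)$, $S_d$ is the logarithmic accuracy that is necessary and sufficient to guarantee a correct vector field on another basin. By Gronwall's inequality, a small field error also makes the statistical error of Göring et al. small at any fixed horizon.

### 3.2 A Universal Lower Bound

**Proposition 3.3.** *For large $d$, every segment has $S_d\ge cd^2$. If $f$ is linear, then $S_d\ge cd^2\log d$.*

*Proof.* This is the classical dimension count; see Appx. A. ∎

## 4 Results

We distinguish training basins by their attractor, and then turn to typical systems. Theorems 4.1 and 4.2 hold for convergence in either direction of time.

### 4.1 Foci: Nearly Quadratic Cost

**Theorem 4.1.** *Let $f$ be any planar polynomial field. Every segment of a nonconstant trajectory that converges to a focus satisfies*
$$S_d\le Cd^2\log^2d .$$
*The same holds for a trajectory that converges to an admissible node outside its separatrices.*

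*Proof.* See Appx. B.2. ∎

Together with Proposition 3.3, this gives $S_d=d^{2+o(1)}$. Linear foci show that at most one logarithm can be removed from the theorem.

The main benchmark of Göring et al. is the Duffing system $\dot x=y$, $\dot y=-y/2+x-x^3/10$. Both attractors are foci, with characteristic polynomial $\lambda^2+\lambda/2+2$. Hence an arbitrarily short segment in one basin determines the other from $d^{2+o(1)}$ digits, and fewer digits give no such guarantee.

### 4.2 Limit Cycles: Up to Cubic Cost

**Theorem 4.2.** *(a) Let $f$ be any planar polynomial field. Every segment of a non-periodic trajectory that converges to a periodic orbit satisfies $S_d\le Cd^3$.*

*(b) Put $\rho=x^2+y^2$, $Q=2x^2+y^2$ and $\nu=\pi/(4\mathsf K)$, where $\mathsf K$ is the complete elliptic integral of the first kind with modulus $1/\sqrt2$. The field*
$$f=2\rho Q\,(-y,x)+\big(\nu(Q-2\rho^3)-xy\rho\big)\,(x,y)\tag{2}$$
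*has a hyperbolic attracting limit cycle. One of the trajectories converging to it has $cd^3\le S_d\le Cd^3$ on every segment, for all large $d$.*

*Proof.* See Appx. B.3. ∎

The required number of digits can therefore exceed the number of library terms by a factor of order $d$.

### 4.3 Nodes: No General Bound

The admissibility condition in Theorem 4.1 cannot be dropped. The following is a bistable version of the Liouville examples of Coman and Poletsky (2010).

**Proposition 4.3.** *For every real sequence $(n_d)$ there is an $\alpha\in(0,1)$ such that the system $\dot x=x-x^3$, $\dot y=-2\alpha y$ has a non-algebraic trajectory converging to a node with $S_d\ge n_d$ for infinitely many $d$.*

*Proof.* See Appx. B.4. ∎

### 4.4 Typical Systems and Finite Samples

The next result needs no information about the real attractor. It also covers data on a limit cycle itself.

**Theorem 4.4.** *The bound $S_d\le Cd^2\log^2d$ holds on every segment of every non-algebraic trajectory of*

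*(a) Lebesgue-almost every planar polynomial field of degree $m$;*

*(b) the van der Pol system $\dot x=y$, $\dot y=\mu(1-x^2)y-x$, for each $\mu\neq0$.*

*Proof.* See Appx. B.5. ∎

The van der Pol cycle is non-algebraic (Odani, 1995). Its Gram matrix therefore has least eigenvalue $\exp(-d^{2+o(1)})$.

**Corollary 4.5.** *Put $s_d=d^2\log^2d$ in the cases of Theorems 4.1 and 4.4, and $s_d=d^3$ in the case of Theorem 4.2(a).*

*(a) For $n\ge Cs_d$ and $t_k=kT/n$, the sampled Gram matrix $\sum_{k=0}^n\psi(\boldsymbol x(t_k))\psi(\boldsymbol x(t_k))^\top$ has least eigenvalue at least $e^{-Cs_d}$.*

*(b) On any fixed compact piece of the leaf, a nonzero $P\in\mathcal P_d$ has at most $Cs_d$ zeros, counted with multiplicity.*

*Proof.* All three theorems are proved through Lemma B.1, which includes these conclusions. ∎

### 4.5 Why a Remote Attractor Matters

If $P$ is tiny on the observed segment, some branches of the curve $V=\{P=0\}$ run very close to it. Such a branch must keep following the leaf for as long as its angle with $f$ stays tiny. It cannot do so for long, because $V$ has area $O(d)$ in a bounded region. The angle must therefore grow.

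The angle is given by rational functions on $V$ that take each value $O(d^2)$ times, and this limits how fast it can grow. Near a limit cycle, the solution exists on a strip of complex times, whose extremal length up to time $d$ has order $d$. Near a focus it exists on a sector, where the extremal length has order $\log d$. This accounts for the two exponents.

## 5 Discussion

For planar polynomial systems, we have turned the Gram test into an estimate with the optimal power of $d$. Typically, OODG costs about as many digits as the library has terms. A limit cycle can raise this to the power $3/2$ of the library size, and a nearly resonant node can raise it without bound. So a large library can be unusable at machine precision even though it is identifiable.

Our bounds concern the worst model in the library, so sparsity priors may do better. The constants are not explicit, and we do not know the exact logarithmic factor for nonlinear foci. In dimension $n$, the dimension count gives $S_d\ge cd^n$. Whether $d^{n+o(1)}$ is typical for $n\ge3$ remains open.

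## References

Binyamini, G. Zero counting and invariant sets of differential equations. *Int. Math. Res. Not.*, 2019.

Boullé, N., Halikias, D., Otto, S. E., and Townsend, A. A zero-one law for one-shot system identification. arXiv:2607.15832, 2026.

Brunton, S. L., Proctor, J. L., and Kutz, J. N. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *PNAS*, 113, 2016.

Coman, D. and Poletsky, E. A. Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$. *Proc. Amer. Math. Soc.*, 131, 2003.

Coman, D. and Poletsky, E. A. Transcendence measures and algebraic growth of entire functions. *Invent. Math.*, 170, 2007.

Coman, D. and Poletsky, E. A. Polynomial estimates, exponential curves and Diophantine approximation. *Math. Res. Lett.*, 17, 2010.

Comte, G. and Yomdin, Y. Zeroes and rational points of analytic functions. *Ann. Inst. Fourier*, 68, 2018.

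Feng, Y., Mangan, N. M., and Jayadharan, M. Ill-conditioning in dictionary-based dynamic-equation learning: a systems biology case study. arXiv:2603.11330, 2026.

Göring, N., Hess, F., Brenner, M., Monfared, Z., and Durstewitz, D. Out-of-domain generalization in dynamical systems reconstruction. *ICML*, 2024.

Hayman, W. K. *Multivalent Functions*. 2nd ed., Cambridge University Press, 1994.

Ilyashenko, Y. and Yakovenko, S. *Lectures on Analytic Differential Equations*. AMS, 2008.

Nesterenko, Y. V. Modular functions and transcendence questions. *Sb. Math.*, 187, 1996.

Odani, K. The limit cycle of the van der Pol equation is not algebraic. *J. Differential Equations*, 115, 1995.

Shumaylov, Z., Zaika, P., Scholl, P., Kutyniok, G., Horesh, L., and Schönlieb, C.-B. When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860, 2025.

## A Further Details on Section 3

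**Proof of Proposition 3.2.** By definition, $e^{-S_d}$ is the minimum of $\frac1T\int_0^TP(\boldsymbol x(t))^2dt$ over real $P$ with $\|P\|=1$. For the first claim, apply this and (1) to both components of $\hat f-f$. For the second, take a minimizer $P$ and put $\hat f=f+(P,0)/\|P\|_{L^2(U)}$. ∎

**Proof of Proposition 3.3.** Since $\dim\mathcal P_d=(d+1)(d+2)/2$, there is a real $P$ with $\|P\|=1$ such that $F=P\circ\boldsymbol x$ vanishes to order at least $d^2/2$ at $0$. On a fixed simply connected complex neighborhood of $[0,T]$ we have $|F|\le C^d$. Map this neighborhood to a disc. The Schwarz lemma then gives $|F|\le C^de^{-cd^2}$ on $[0,T]$.

If $f$ is linear, then $|F|\le e^{Cd^2}$ on $|t|\le d$. The Schwarz lemma now gives $|F|\le e^{Cd^2}(T/d)^{d^2/2}$ on $[0,T]$. ∎

## B Proofs

### B.1 Two Lemmas

The upper bounds are obtained in three stages:

1. Lemma B.1 transfers an estimate from any part of the leaf to the observed segment.
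2. Lemma B.3 proves such an estimate when the leaf contains a long piece that does not nearly close up.
3. Appx. B.2, B.3 and B.5 find such pieces.

Lemma B.3 adapts the length–area method for multivalent functions (Hayman, 1994). Counting tangencies between a curve and a field by Bézout's theorem is familiar from multiplicity estimates.

**Lemma B.1.** *Let $Z$ be a compact piece of the leaf containing the observed segment. Suppose $s_d\ge d$ and*
$$\max_Z|P|\ge e^{-Cs_d}\|P\|\quad\text{for all }P\in\mathcal P_d.\tag{3}$$
*Then $S_d\le Cs_d$, and both conclusions of Corollary 4.5 hold.*

*Proof.* Let $\|P\|=1$. Then $|P|\le C^d$ on each compact piece of the leaf. The two-constants theorem turns (3) into $\max|P|\ge e^{-Cs_d}$ on any fixed arc or disc in the leaf. Jensen's formula on finitely many discs gives the zero count.

Let $F=P\circ\boldsymbol x$. Fix an interval $I\subset[0,T]$ whose length is at most one tenth of the radius of a closed disc, centered on $I$, on which $\boldsymbol x$ is holomorphic. Take any $k$ nodes in $I$ spaced at least $|I|/(3k)$ apart. Their Lagrange basis polynomials are bounded by $C^k$ on $I$, so Hermite's remainder formula gives
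$$e^{-Cs_d}\le\max_I|F|\le C^k\max_{\text{nodes}}|F|+C^d2^{-k}.$$
Choose $k=\lceil C's_d\rceil$ with $C'$ large. Then $\max_{\text{nodes}}|F|\ge e^{-Cs_d}$.

The sampling times contain such a set of nodes once $n\ge Cs_d$. Averaging over translates of an equispaced set of nodes gives $\int_I|F|^2\ge e^{-Cs_d}$, and hence $S_d\le Cs_d$. ∎

For $|\beta|\le\frac12$ and $0<\eta<1$, let $\Omega$ be the open $\eta$-neighborhood of the sector $\{se^{i\sigma\beta}:s\ge0,\ 0\le\sigma\le1\}$. It is convex. Put $\Omega_R=\Omega\cap\{|t|<R\}$.

**Definition B.2.** A *channel of opening $\beta$* in a leaf $\mathcal L$ is a solution $\gamma:\Omega\to\mathcal L$ of $\gamma'=g(\gamma)$, for some $\eta$, with the following properties. Its image is bounded. The field $g$ is $f$ times a holomorphic function without zeros near the closure of the image. There are a constant $A\ge1$ and a holomorphic $N:\Omega\to\mathbb C^2$ with $|N|,|N'|\le A$ such that, for all $R\ge1$:

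- **(C1)** $J=\det(\gamma',N)$ satisfies $|J|\ge e^{-AR}$ on $\Omega_R$;
- **(C2)** $|\gamma(t)-\gamma(\tilde t)|\ge e^{-AR}|t-\tilde t|$ on $\Omega_R$;
- **(C3)** $|\gamma'|\ge1/A$ on $[0,\infty)$.

**Lemma B.3.** *If a leaf of a complex polynomial field on $\mathbb C^2$ has a channel, then (3) holds for some $Z$ with $s_d=d^3$. If $\beta\ne0$, it holds with $s_d=d^2\log^2d$.*

*Proof.* We allow complex coefficients, and may assume that $d$ is large and $\|P\|=1$. Write $DP=aP_x+bP_y$. By continuity we may also assume that $P$ is irreducible of degree $d$, that $\nabla P\ne0$ on $V=\{P=0\}$, and that $P$ does not divide $DP$. Each condition holds outside a proper algebraic subset of $\mathcal P_d$.

On $V$ define
$$h_1=P_x/DP,\qquad h_2=P_y/DP,\qquad \phi=\max_i\log|h_i| .$$
A tangent vector $e$ to $V$ at $p$ is a multiple of $(-P_y,P_x)$. Therefore
$$|\det(f(p),e)|=e^{-\phi(p)}|e|_\infty .\tag{4}$$
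By Bézout's theorem, each nonconstant $h_i$ takes every value at most $d(d+m-1)$ times. Projecting to the two axes shows that $V$ has area at most $Cd$ in any fixed ball.

*Step 1: an embedded tube.* For large $R$, put $\delta=e^{-2AR}$, $r=\delta^3$ and $\Xi(t,z)=\gamma(t)+zN(t)$. We claim that $\Xi$ is injective on the tube $\Omega_{2R}\times\{|z|<r\}$.

Suppose $\Xi(t,z)=\Xi(\tilde t,\tilde z)$. By (C2), $|t-\tilde t|\le C\delta^2$. Taking the determinant with $N(t)$ gives
$$|t-\tilde t|\,|J(t)|\le C|t-\tilde t|\,(|t-\tilde t|+r).$$
Since $|J|\ge\delta$, this forces $t=\tilde t$, and then $z=\tilde z$.

Fix one such tube, of radius $r_0$, independently of $d$. From now on take $R=Kd$, where the constant $K$ is chosen in Step 6. The constants in Steps 2–5 do not depend on $K$.

A *sheet* is a local holomorphic solution $z(t)$ of $P(\Xi(t,z))=0$ in either tube. The curve $V$ is smooth and contains no line. So, outside a countable set of times, every root in the tubes is simple, is nonzero and has $\phi<\infty$.

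*Step 2: nearly tangent sheets follow the solution.* On a sheet, write $q=zN$, $p=\gamma+q$ and $\zeta=\det(\gamma',q)=zJ$. Differentiate $\zeta$ and expand $g(p)$ at $\gamma$. The identity $\det(Bu,v)+\det(u,Bv)=\operatorname{tr}B\,\det(u,v)$ gives
$$\zeta'=\operatorname{div}g(\gamma)\,\zeta+\det(g(p),p')+O\big(|q|(|q|+|q'|)\big).$$
By (C1), $|q|+|q'|\le C\delta^{-2}(|\zeta|+|\zeta'|)$. With (4), we obtain
$$|\zeta'|\le C|\zeta|+Ce^{-\phi}+C\delta^{-2}(e^{-\phi}+|z|)(|\zeta|+|\zeta'|).$$

For $t\in\Omega_{2R}$, let $W_t$ be the set of roots with $|z|<r$ and $e^{-\phi}<r$. At these roots the last term can be absorbed, so
$$|\zeta'|\le C_0(|\zeta|+e^{-\phi}),\qquad |p'-\gamma'|\le C\delta .\tag{5}$$

*Step 3: area and energy.* Let $E$ be the part of $\Omega_{2R}$ within distance $\eta$ of $[0,\infty)$. Since $|\gamma''|\le C|\gamma'|$, condition (C3) gives $|\gamma'|\ge c$ on $E$. By (5), the roots in $W_t$ have $|p'|\ge c/2$ there. As $\Xi$ is injective, the area bound for $V$ yields
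$$\int_E\#W_t\;d^2t\le Cd,\tag{6}$$
where $d^2t$ is planar Lebesgue measure.

On a sheet, let $\varrho$ be the largest value of $|h_i'/h_i|$ among the indices with $\log|h_i|=\phi$, with derivatives taken in $t$. Then $|d\phi|\le\varrho\,|dt|$ along paths. For measurable $w\ge0$, change variables to $h=h_i$. Injectivity of $\Xi$ and the Bézout bound give
$$\int_{\Omega_{2R}}\sum_{W_t}\varrho^2w(\phi)\,d^2t\le Cd^2\int_{\mathbb C}\frac{w(\log|h|)}{|h|^2}\,d^2h\le Cd^2\int_{\mathbb R}w .\tag{7}$$

*Step 4: a random path.* Choose $\tau$ uniformly in the disc $|\tau|<\eta/2$. If $\beta=0$, the path is $\tau+[0,R]$.

If $\beta\ne0$, choose $\sigma$ independently and uniformly in $(0,1)$. In the coordinate $\log(t-\tau)$, the path runs horizontally from $i\sigma\beta$ to $\log R+i\sigma\beta$. It then follows the quarter circle centered at $\log R$ to the point $\log R+\sigma|\beta|$.

In both cases the path lies in $\Omega_{2R}$, has length at most $3R$, and almost surely avoids the countable exceptional set. Its starting point $t_0$ has bounded density on a fixed compact set $Z_0\subset\Omega$. We will prove (3) with $Z=\gamma(Z_0)$.

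We need two estimates at $t_0$. First, the function $\Lambda(t)=\log\max_{|z|\le1}|P(\Xi(t,z))|$ is subharmonic and at most $Cd$. The image of the fixed tube contains a closed ball, so by (1), $\Lambda\ge-Cd$ somewhere in a fixed compact subset of $\Omega$. The compactness theorem for subharmonic functions bounds $\Lambda/d$ in $L^1(Z_0)$. Thus
$$\mathbb E|\Lambda(t_0)|\le Cd .\tag{8}$$

Second, take a smooth cutoff $\chi\ge0$, compactly supported in the image of the fixed tube and equal to $1$ on $\Xi(Z_0\times\{|z|\le r_0/2\})$. On sheets, $\Delta|z|=|z'|^2/|z|$ and $|\Delta(\chi\circ p)|\le C|p'|^2$. Green's formula on $V$ therefore gives $\int_V\chi\,\Delta|z|=\int_V|z|\,\Delta\chi\le Cd$. Hence
$$\mathbb E\sum_{|z(t_0)|\le r_0/2}\frac{|z'(t_0)|^2}{|z(t_0)|}\le Cd .\tag{9}$$

Step 6 introduces two more nonnegative random variables. By Markov's inequality, there is a path on which all four are at most five times their means. We fix such a path.

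*Step 5: tracks.* Put $L=(3C_0+9A)R$. Consider a root $z_j$ at $t_0$ with $|z_j|<e^{-3L}$, and let $\phi_j$ be its value of $\phi$. On $Z_0$ we have $|J|\ge c$ and $\det(p',N)=J+O(|z|)$, so $|p'|\ge c$. Equations (4) and (9) then give
$$e^{-\phi_j}\le C(|z_j|+|z_j'|)\le C\sqrt{d|z_j|}\le|z_j|^{1/3}.$$
In particular, $\phi_j>L$.

The polynomial $z\mapsto P(\Xi(t_0,z))$ has at most $d$ roots. Factoring it gives
$$|P(\gamma(t_0))|\ge e^{\Lambda(t_0)}\prod_{\text{roots }z}\frac{|z|}{1+|z|}.$$
With (8), this yields
$$-\log|P(\gamma(t_0))|\le Cd+3dL+3\sum_j\phi_j .\tag{10}$$

Continue each $z_j$ along the path until $\phi$ first equals $L$, or until the path ends. Call the result its *track*. While $|z|<r$, Gronwall's inequality and (5) give $|z|\le Ce^{(3C_0+2A)R-L}<r/2$. So tracks stay in $W_t$. They remain distinct because the roots are simple. Since $dL=O(d^2)$, it remains to bound $\sum_j\phi_j$.

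*Step 6a: the case $\beta=0$.* Apply (6), and (7) with $w=\mathbf 1_{[0,M]}$. The path can be chosen so that
$$\sum_j\operatorname{length}(\text{track }j)\le C_1d,\qquad \sum_j\int_{\text{track }j}\varrho^2\mathbf 1_{\{\phi\le M\}}|dt|\le C_1d^2M .$$
Here lengths are measured in $t$, and $C_1$ is independent of $K$ and $M$. Take $K>C_1$ and $M=16C_1^2d^3$.

No track has length $R$, so each one ends at $\phi=L$. By the Cauchy–Schwarz inequality,
$$\sum_j\big(\min(\phi_j,M)-L\big)\le C_1\sqrt{d^3M}=M/4 .$$
For large $d$ this gives $\sum_j\min(\phi_j,M)<M$. No term is then truncated, so $\sum_j\phi_j\le Cd^3$.

*Step 6b: the case $\beta\ne0$.* The endpoint $t_1=\tau+Re^{\sigma|\beta|}$ has density at most $C/R$ on $E$. By (6), $\mathbb E\,\#W_{t_1}\le C/K$. For $K$ large, our path has $W_{t_1}=\emptyset$, so every track ends at $\phi=L$.

Let $s$ be arclength in the coordinate $\log(t-\tau)$. In this coordinate the paths for fixed $\tau$ are disjoint, have length at most $\log R+1$, and have area element $|\beta|\,ds\,d\sigma$. Put $M=d^3$ and
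$$E_j=\int_{\text{track }j}\Big(\frac{d\phi}{ds}\Big)^2\frac{\mathbf 1_{\{\phi\le M\}}}{\phi}\,ds .$$
The energy in (7) is conformally invariant. Taking $w(l)=\mathbf 1_{[1,M]}(l)/l$, we can choose the path so that $\sum_jE_j\le Cd^2\log d$.

The Cauchy–Schwarz inequality on each track gives
$$2\Big(\sqrt{\min(\phi_j,M)}-\sqrt L\Big)\le\sqrt{(\log R+1)E_j}.$$
Consequently,
$$\sum_j\min(\phi_j,M)\le2dL+(\log R+1)\sum_jE_j\le Cd^2\log^2d<M .$$
Again no term is truncated, and (10) finishes the proof. ∎

### B.2 Proof of Theorem 4.1

**Lemma B.4.** *If a leaf contains a point close enough to an admissible equilibrium and outside its separatrices, then it has a channel of nonzero opening.*

*Proof.* Order the eigenvalues so that their ratio $\alpha$ has argument in $[0,\pi)$. Multiply $f$ by a constant so that they become $i$ and $i\alpha$. If $\Theta$ is the linearizing map, the leaf contains
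$$\gamma(t)=\Theta(c_1e^{it},c_2e^{i\alpha t}),\qquad c_1c_2\ne0 .$$
Both exponentials have modulus at most $1$ for $0\le\arg t\le\pi-\arg\alpha$. So $\gamma$ is defined on $\Omega$ for small $\beta,\eta>0$. Take $N=\partial_2\Theta$ along the solution. Then $|J|$ is comparable to $|e^{it}|$, which gives (C1) and (C3).

For (C2), put $s=\tilde t-t$. On $\Omega_R$,
$$|\gamma(t)-\gamma(\tilde t)|\ge e^{-CR}\big(|e^{is}-1|+|e^{i\alpha s}-1|\big).$$
Write $s=2\pi q+\epsilon_1$ and $\alpha s=2\pi p+\epsilon_2$, with $p,q$ the nearest integers. The bracket is at least $c\min(1,|\epsilon_1|+|\epsilon_2|)$. If $q=0$, then $|\epsilon_1|=|s|$. Otherwise $|\epsilon_1|+|\epsilon_2|\ge c|q\alpha-p|\ge e^{-CR}$ by admissibility. Since $|s|\le2R$, (C2) follows in both cases. ∎

The separatrices of a real focus are tangent to non-real eigenvectors, so locally they contain no real point other than the focus. Theorem 4.1 now follows from Lemmas B.4, B.3 and B.1. ∎

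### B.3 Proof of Theorem 4.2

**Proof of (a).** We construct a channel of opening $0$. After reversing and shifting time if needed, the real solution $\gamma$ stays near the cycle for $t\ge0$. It extends holomorphically to $\Omega$ for small $\eta$. Take $N=(-b,a)\circ\gamma$. Then $J=(a^2+b^2)\circ\gamma$ is bounded away from zero, which gives (C1) and (C3).

Let $u_j\downarrow0$ be the successive intersections with a transversal segment, on which the cycle is at $0$. The return map is analytic, has positive derivative, and is not the identity. So for some integer $k$,
$$u_{j+1}\ge cu_j,\qquad u_j-u_{j+1}\ge cu_j^k\ge e^{-C(j+1)}.\tag{11}$$

To check (C2), let $t,\tilde t\in\Omega_R$. We may assume that $\epsilon=|\gamma(t)-\gamma(\tilde t)|$ is small. Apply the flow for time $-i\operatorname{Im}t$ to both points and compare imaginary parts. For real $s,\sigma$ we have $\operatorname{Im}\gamma(s+i\sigma)=\sigma f(\gamma(s))+O(\sigma^2)$. For small $\eta$, this gives $|\operatorname{Im}(t-\tilde t)|\le C\epsilon$.

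The real points $\gamma(\operatorname{Re}t)$ and $\gamma(\operatorname{Re}\tilde t)$ are therefore within $C\epsilon$. They reach the transversal after bounded times that differ by at most $C\epsilon$. They do so at points $u_i,u_j$ with $|u_i-u_j|\le C\epsilon$ and $i,j\le CR$. If $i=j$, then $|t-\tilde t|\le C\epsilon$. Otherwise (11) gives $\epsilon\ge e^{-CR}$. This proves (C2), and Lemmas B.3 and B.1 apply.

**Proof of (b).** Let $\vartheta$ be the polar angle and put $q=1-\frac12\sin^2\vartheta=Q/(2\rho)$. Away from the origin, (2) has $\dot\vartheta=2\rho Q>0$ and
$$\frac{d\rho}{d\vartheta}=\frac{q'}{2q}\rho+\nu\Big(1-\frac{\rho^2}q\Big).$$
Thus $s=\rho/\sqrt q$ satisfies $ds/d\vartheta=\nu(1-s^2)/\sqrt q$, and $s=1$ is a hyperbolic attracting cycle.

Substitute $\vartheta=\operatorname{am}t$, using Jacobi functions of modulus $1/\sqrt2$. One orbit converging to the cycle is then parametrized for $t>0$ by
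$$x^2=\operatorname{cn}^2t\,\operatorname{dn}t\,\tanh\nu t,\qquad y^2=\operatorname{sn}^2t\,\operatorname{dn}t\,\tanh\nu t .$$
By the choice of $\nu$, both functions have period $4i\mathsf K$. Their poles have order at most $4$ and distance at least $\mathsf K$ from the real axis.

Let $R$ be a large odd multiple of $\mathsf K$. The strip $|\operatorname{Re}t|\le R$ contains $O(R)$ poles $t_k$ modulo the period. On its boundary, both functions are bounded independently of $R$.

Let $I\subset(0,\infty)$ be the parameter interval of the observed segment, and fix $t_*\in I$. Counting dimensions gives a real $P\in\mathcal P_d$, even in both variables and with $\|P\|=1$, such that $F(t)=P(x(t),y(t))$ vanishes to order at least $n=\lfloor d^2/8\rfloor$ at $t_*$. The function
$$G(t)=F(t)\,\frac{\prod_k\big(\sinh\nu(t-t_k)\big)^{2d}}{\big(\sinh\nu(t-t_*)\big)^{n}}$$
is holomorphic in the strip, and $|G|$ is periodic.

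On the boundary, $\log|G|\le CdR^2+Cd^2-\nu nR$. The maximum principle extends this bound to $I$. There the factors in the numerator are bounded below and the factor in the denominator is bounded above. Hence
$$\log\max_I|F|\le CdR^2+Cd^2-\nu nR .$$
Taking $R=\epsilon d+O(1)$ with $\epsilon$ small gives $S_d\ge cd^3$. The upper bound is part (a). ∎

### B.4 Proof of Proposition 4.3

The trajectory from $(1/\sqrt2,1)$ satisfies $x^{-2}-1=e^{-2t}$ and $y=e^{-2\alpha t}$. It converges to the node $(1,0)$ and is non-algebraic for irrational $\alpha$.

For integers $1\le p\le q$, the polynomial $P=x^{2p}y^q-(1-x^2)^p$ has degree at most $3q$ and norm at least $1$. On the segment, $|P|\le2T|q\alpha-p|$. Hence $S_{3q}\ge-2\log(2T|q\alpha-p|)$. It suffices to choose $\alpha$ with sufficiently fast growing partial quotients. ∎

### B.5 Proof of Theorem 4.4

We find channels near infinity, in a chart $(u,v)=(1/x,y/x^k)$ with $k=1$ or $3$. There the field becomes polynomial after multiplication by a power of $u$. The polynomial $u^{kd}P(1/u,v/u^k)$ has degree at most $kd$ and the same norm as $P$. So a channel in the part $u\ne0$ of such a chart also gives (3).

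Let $\mathcal L$ be a non-algebraic leaf. Write $\mathcal L'$ for the set of regular points at which infinitely many distinct plaques of $\mathcal L$ accumulate. This set is a union of leaves and is closed in the set of regular points. On a projective surface with finitely many singular points, $\mathcal L'$ is nonempty. Otherwise the closure of $\mathcal L$ would be analytic by the Remmert–Stein theorem, and algebraic by Chow's theorem. Following leaves to infinity in this way is classical (Ilyashenko and Yakovenko, 2008).

**Proof of (a).** Let $a_m,b_m$ be the top-degree parts of $a,b$, and put $H(v)=b_m(1,v)-va_m(1,v)$. Assume that $H$ has $m+1$ simple roots $v_i$, and that each
$$\alpha_i=-a_m(1,v_i)/H'(v_i)$$
is negative or admissible. This holds for almost every $f$ by Fubini's theorem. Indeed, for fixed $H$, each $\alpha_i$ is a nonconstant affine function of the free coefficient $a_m(1,0)$, and the excluded values form a null subset of $[0,\infty)$. Since no $\alpha_i$ vanishes, $a$ and $b$ are nonconstant and have finitely many common zeros.

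In the chart with $k=1$, the field is
$$u'=-u\,a_m(1,v)+O(u^2),\qquad v'=H(v)+O(u).$$
The line at infinity $L_\infty\subset\mathbb{CP}^2$ is invariant. Its singular points are the $(0,v_i)$, with eigenvalue ratios $\alpha_i$. The residue theorem gives $\sum_i\alpha_i=1$, so at least one of these points is admissible.

The closure of $\mathcal L'$ meets $L_\infty$. Otherwise it is compact in $\mathbb C^2$, and one of $|a|,|b|$ attains a positive maximum on it, necessarily at a regular point. By the maximum principle, that polynomial is constant on the leaf through this point. The leaf is then an affine algebraic curve, which is unbounded, a contradiction.

We claim that the closure of $\mathcal L'$ contains an admissible point of $L_\infty$. If it contains a regular point of $L_\infty$, it contains all of $L_\infty$ by invariance. It remains to treat the case that it contains a point with $\alpha_i<0$. After division by $H'(v_i)$, the real-time flow has a saddle there, with unstable manifold in $L_\infty$ and a holomorphic curve as stable manifold. The leaf has points arbitrarily near the saddle and off the local stable manifold. Their orbits accumulate at a regular point of $L_\infty$, which therefore lies in $\mathcal L'$. This proves the claim.

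Arbitrarily near the admissible point, some flow box contains infinitely many plaques of $\mathcal L$. One of them lies outside the separatrices. Lemmas B.4, B.3 and B.1 finish the proof.

**Proof of (b).** We first construct channels near one point at infinity, and then show that $\mathcal L$ contains one of them.

*Local construction.* In the chart with $k=3$, multiplying the field by $-u^2$ gives
$$u'=uv,\qquad v'=\mu v+3v^2-\mu u^2v+u^4 .$$
Near the origin, use the coordinates
$$\xi=u\,(\mu/3+v-\mu u^2)^{-1/3},\qquad\omega=v+u^4/\mu .$$
Direct calculation gives
$$(\xi^{-4})'=\tfrac43(\mu/3+v-\mu u^2)^{1/3},\qquad \omega'=\omega B+u^6-u^8/\mu^2,$$
where $B$ is holomorphic and $B(0)=\mu$. Multiply the field by $i/B$. It becomes
$$(\xi^{-4})'=G(\xi,\omega),\qquad\omega'=i\omega+O(\xi^6),$$
with $G_0=G(0)\ne0$. Work in a small polydisc on which $|G-G_0|\le|G_0|/10$.

Start at $(\xi_0,\omega_0)$ close to the origin, with $\xi_0\ne0$. Choose the sign so that $\operatorname{Re}(\pm G_0\xi_0^4)\ge0$. Consider the sector of angle $\frac12$ in the closed upper half-plane with edge $\pm[0,\infty)$. For $t$ in this sector, the angle between $\xi_0^{-4}$ and $G_0t$ is less than $2\pi/3$. Integrating along rays, and using $|e^{it}|\le1$, we get
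$$|\xi(t)|^{-4}\ge\tfrac13\big(|\xi_0|^{-4}+|G_0t|\big),\qquad|\omega(t)-e^{it}\omega_0|\le C|\xi_0|^2 .$$
The solution thus stays in a compact part of the polydisc and extends to an $\eta$-neighborhood of the sector.

Along the real edge, $e^{-it}\omega(t)$ converges to a limit $\omega_\infty$. This limit is holomorphic in $\omega_0$ and satisfies
$$|\omega_\infty-\omega_0|\le C|\xi_0|^2 .\tag{12}$$

If $\omega_\infty\ne0$, the solution is a channel of opening $\pm\frac12$, after reversing time in the case of the minus sign. To see this, take $N=\partial_\omega$. Then $|J|$ is comparable to $|\xi|^5\ge c(1+|t|)^{-5/4}$, which gives (C1). The inequality $|\xi(t)^{-4}-\xi(\tilde t)^{-4}|\ge0.9\,|G_0|\,|t-\tilde t|$ gives (C2). Finally, $\omega_\infty\ne0$ keeps the real edge away from the singular point, which gives (C3).

*Reaching a channel.* Put $Y=y+\mu(x^3/3-x)$. The leaves satisfy
$$\frac{dY}{dx}=\frac{-x}{Y-\mu(x^3/3-x)} .$$
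This foliation extends to $\mathbb{CP}^1\times\mathbb C$, where it is transverse to $x=\infty$ and singular only at the origin. The extension adds a discrete set of points to each leaf, and $Y$ is constant on no leaf. Note that $v=Y/x^3-\mu/3+\mu u^2$. There are two cases.

First, suppose $\mathcal L$ has points with $Y_j\to\infty$ at which $x^3/Y$ stays away from $3/\mu$. In the variables $\tilde x=x/Y_j^{1/3}$ and $\tilde Y=Y/Y_j$,
$$\frac{d\tilde Y}{d\tilde x}=\frac{-Y_j^{-4/3}\,\tilde x}{\tilde Y-\mu\tilde x^3/3+\mu Y_j^{-2/3}\tilde x}.$$
Near $\tilde Y=1$, these foliations converge to $d\tilde Y=0$ away from the cube roots of $3/\mu$, including at $\tilde x=\infty$. Pass to a subsequence along which the starting points converge, and continue the leaves along a path avoiding these roots. This produces points of $\mathcal L$ with $(u,v)\to(0,v_*)$, for any chosen small $v_*\ne0$. By (12), they eventually have $\omega_\infty\ne0$.

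Otherwise, $(u,v)\to(0,0)$ as $Y\to\infty$ on $\mathcal L$, and hence also on $\mathcal L'$. The closure of $\mathcal L$ in $\mathbb{CP}^1\times\mathbb{CP}^1$ then meets $Y=\infty$ in at most one point. So the Remmert–Stein argument shows that $\mathcal L'$ meets $\mathbb{CP}^1\times\mathbb C$. If $|Y|$ were bounded on that part of $\mathcal L'$, it would attain a positive maximum at a regular point, contrary to the maximum principle.

Hence $\mathcal L'$ has points arbitrarily near $(u,v)=(0,0)$ with $\xi_0\ne0$. At such a point, infinitely many points of $\mathcal L$ accumulate on the transversal $\xi=\xi_0$. By (12), $\omega_\infty$ is a nonconstant holomorphic function on this transversal, so it is nonzero at one of them.

In both cases $\mathcal L$ has a channel of nonzero opening, and Lemmas B.3 and B.1 apply. ∎
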